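# Conservative Search for the Stochastic Submodular Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic submodular bandit, an agent repeatedly picks at most $k$ of $n$ items and sees one noisy value of an unknown monotone submodular function. The best $(1-1/e)$-regret bounds we know of that are polynomial in $n$ and $k$ grow as $T^{2/3}$. We prove an upper bound of $\tilde O(\sqrt{(n+k^{200})kT})$ and a lower bound of $\Omega(\min\{T,\sqrt{nkT}\})$. The minimax regret is therefore $\tilde\Theta(\min\{T,\sqrt{nkT}\})$ whenever $n\ge k^{200}$. Our algorithm applies the budget mechanism of conservative bandits to the construction of a single set. It may fall behind the greedy guarantee only as fast as it captures optimal items, and those items repay the deficit. As a by-product, rewards in $[0,1]$ admit regret $\tilde O((n+k^{200})k^2)$.

## 1 Introduction

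Many sequential decisions consist of choosing a set, such as a page of recommendations or a combination of drugs. Often the items have diminishing returns and only the total outcome is seen. The submodular bandit models this situation. Since the best set is hard to find even without noise, the agent is compared with a $1-1/e$ fraction of its value.

The usual approach estimates marginal gains and runs the greedy algorithm. Accuracy $\epsilon$ then costs order $\epsilon^{-2}$ samples, which leads to $T^{2/3}$ regret. Tajdini et al. [9] show that this rate is necessary, up to exponentially long horizons, against a stronger greedy benchmark. Their argument does not cover the $(1-1/e)$-regret. Pasteris et al. [10] obtain $\tilde O(\sqrt{nkT})$ for adversarial sum-max functions. They ask whether square-root regret is possible for all monotone submodular functions, and whether $\sqrt{nkT}$ is necessary. We answer the stochastic versions of these questions.

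Our starting point is the conservative mechanism as used by Wang et al. [1]. Their agent keeps a lower confidence bound on its reward, compares it with a baseline, and treats the difference as a budget. A fixed surplus per round eventually pays for all exploration. We keep such an account over the $k$ slots of one solution, with the greedy guarantee as the baseline.

Suppose that ordinary items fall short of the baseline rate by a fraction $\delta$. Then the optimal items have an advantage of $\delta$ on average. Capturing about a $\delta$ fraction of them raises the guaranteed gain of the remaining ones enough to repay the shortfall. Most items therefore never need an accurate estimate.

Section 3 formulates the problem. Section 4 gives algorithms for two situations, according to whether the baseline reward is known. Section 5 analyzes them.

There are three contributions. First, we reach the greedy ratio within $\epsilon$ using a number of noisy evaluations linear in $1/\epsilon$, down to $\epsilon$ of order $1/k$. Second, we determine the minimax regret up to logarithms when $n\ge k^{200}$. Third, we obtain polylogarithmic regret for bounded rewards. For smaller $n$ the upper bound remains valid, but we do not claim that it is tight. Table 1 compares the results.

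**Table 1.** Bounds on the $(1-1/e)$-regret, omitting logarithms.

| Work | Rewards | Model | Regret |
|---|---|---|---|
| Nie et al. [7] | monotone submodular | stochastic | $n^{1/3}k^{4/3}T^{2/3}$ |
| Tajdini et al. [9] | monotone submodular | stochastic | $\min_{j\le k}\big(jn^{1/3}T^{2/3}+\sqrt{\binom{n}{k-j}T}\big)$ |
| Fourati et al. [8] | monotone submodular | stochastic | $n^{1/3}k^{2/3}T^{2/3}$ |
| Pasteris et al. [10] | sum-max | adversarial | $\sqrt{nkT}$ |
| This paper, $n\ge k^{200}$ | monotone submodular | stochastic | $\sqrt{nkT}$, tight |

## 2 Related Work

**Conservative Bandit.** Wu et al. [2] introduce the budget mechanism. Kazerouni et al. [3] extend it to linear rewards. Wang et al. [1] treat monotone combinatorial rewards, approximation oracles and unknown baselines. In these works the baseline is a safety requirement. Here it is a device inside the algorithm.

**Submodular Bandit.** Streeter and Golovin [6] obtain $T^{2/3}$ regret against an adversary, and [7–9] study the stochastic problem. Recent work includes [11–14]. In particular, [13] attains $(nk^2)^{1/3}T^{2/3}$ for matroids of rank $k$. Filling slots independently from one distribution is also used in [10].

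**Submodular Maximization.** The greedy guarantee is due to Nemhauser et al. [4]. The fact that holding optimal items improves it underlies partial enumeration [5]. We also use ideas from continuous greedy [15] and descending thresholds [16].

**Sampling Methods.** Our population update is a data-augmentation sampler [17] of Wright–Fisher type. Its analysis borrows Jarzynski's identity [18], the entropy-dissipation argument [19], and the idea of hiding one contribution in a blanket of noise [20]. We prove the forms that we need.

## 3 Problem Formulation

Let $2\le k\le n$. In round $t\le T$ the agent plays $S_t\subseteq[n]$ with $|S_t|\le k$ and observes $f(S_t)+\eta_t$. The horizon is known.

**Assumption 1.** The function $f:2^{[n]}\to[0,1]$ is monotone and submodular.

**Assumption 2.** Given the past and $S_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian.

Let $S^*$ be an optimal set of size $k$ and let $f^*=f(S^*)$. With $\alpha=1-1/e$, the regret is
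$$R^\alpha(T)=\alpha Tf^*-\mathbb E\sum_{t=1}^Tf(S_t).$$
Assumption 1 gives, for every set $S$,
$$\sum_{a\in S^*\setminus S}\big[f(S\cup\{a\})-f(S)\big]\ge f^*-f(S).\tag{1}$$
Put $q=1-1/k$ and $\alpha_k=1-q^k$. Comparing the power series of the logarithms gives $q^k\le e^{-1}(1-\frac1{2k})$, so
$$\alpha_k\ge\alpha+\frac1{2ek}.\tag{2}$$
All constants are universal, and $\tilde O$ hides powers of $\ln(nT)$. For a nonnegative vector $x$, we write $|x|$ for the sum of its entries.

## 4 Algorithms

### 4.1 Known Baseline Reward

Here we are given $V$ with $1/4\le V\le f^*\le1$, and we aim for value $\alpha_kV$. We access $f$ through *flips*. A flip of $S$, for $|S|\le k$, is an independent coin with heads probability $(1+f(S))/3$. Only sets of size at most $k$ need to have value at most 1. Section 4.2 removes these simplifications.

Fix $\epsilon\le10^{-4}$ and an integer $M\ge\max\{M_0,k/\epsilon\}$, where $M_0$ is a large constant. After adding worthless dummy items, assume $n=M^{80}$. Set
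$$h=M^{-2},\quad W=M^2,\quad D=M^4,\quad K=M^5,\quad \theta=M^{30},\quad H=M^{50},$$
$$\beta=\theta/n=1/H,\quad N=\theta/\epsilon,\quad \nu=\epsilon/k,\quad y_0=\min\{1,\epsilon k\},\quad A=10^8/y_0^2.$$
Note that $\nu\ge1/M$ and $Nk\le M^{31}$.

#### Construction of the population

The algorithm holds a list $P$ of locked items and has $r=k-|P|$ free slots. It also holds a number $z\in[h,1]$ and a distribution $p$ on $[n]$, called the *population*. Its random set contains $P$. Each free slot is independently empty with probability $1-z$, and otherwise holds a draw from $p$. The expected numbers of filled and empty free slots are
$$m=rz,\qquad y=r(1-z).$$

Let $F$ be the expected value of this set. Let $F_\emptyset$ and $F_a$ be its expected values when one free slot is forced to be empty or to hold $a$. Put
$$\bar F=\sum_ap_aF_a,\qquad\lambda=\bar F-F_\emptyset .$$
Then $F=F_\emptyset+z\lambda$ and $\partial F/\partial z=r\lambda$.

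A **generation** updates $p$ in three steps.

1. Draw $\mathrm{Poisson}(N)$ independent random sets and flip each. Let $c_a$ count the free slots holding $a$ in the sets that give heads.
2. Add an independent $\mathrm{Poisson}(Nmp_a)$ variable to each $c_a$. We call these additions *singles*.
3. Draw independent $w_a\sim\mathrm{Gamma}(\beta+c_a,1)$ and set $p=w/|w|$. Thus $p\sim\mathrm{Dir}(\beta\mathbf 1+c)$.

Write $\mu_0=\mathrm{Dir}(\beta\mathbf1)$.

**Lemma 1.** Fix $P$ and $z$, and let $\mu\propto e^{NF/3}\mu_0$. If $p\sim\mu$, its posterior given the singles and the slot contents of the sets that gave heads is $\mathrm{Dir}(\beta\mathbf1+c)$. In particular, a generation preserves $\mu$.

*Proof.* These data are independent Poisson counts of total mean $N(1+F(p))/3+Nm$. As a function of $p$, their likelihood is proportional to $e^{-NF(p)/3}\prod_ap_a^{c_a}$. ∎

Call $\psi$ a *statistic* if $\psi(p)=\mathbb E_{x\sim p^{\otimes k}}g(x)$ for some $g$ with values in $[0,1]$. The functions $F$, $\bar F$ and $F_a$ are statistics. Every statistic is $k$-Lipschitz in total variation.

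**Lemma 2.** Let $c$ be a count vector with $d$ nonzero entries, and let $\psi$ be a statistic.

(a) The density of $\mathrm{Dir}(\beta\mathbf1+c)$ relative to $\mu_0$ is at most $((|c|+1)/\beta)^{d+\theta}$.

(b) Under this distribution, $\mathrm{Var}\,\psi=O(k^2/\theta)$.

(c) If $c$ is $\theta$ times the count vector of $D$ draws from $p$, and $p'\sim\mathrm{Dir}(\beta\mathbf1+c)$, then $\mathbb E(\psi(p')-\psi(p))^2=O(k^2/D)$.

*Proof.* Let $s=|c|$. In rising factorials, the density is $\theta^{(s)}\prod_ap_a^{c_a}/\beta^{(c_a)}$. We have $\theta^{(s)}\le s!(s+1)^\theta$, and $\beta^{(c_a)}\ge\beta c_a!/s$ when $c_a\ge1$. A multinomial probability is at most 1, which proves (a).

Next suppose that $2k$ draws from a random $p'$ have unconditional law within total variation $\gamma$ of $p^{\otimes2k}$. Testing $(g(x)-\psi(p))(g(x')-\psi(p))$ gives $\mathbb E(\psi(p')-\psi(p))^2\le2\gamma$.

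For (b), take $p$ to be the Dirichlet mean. The Pólya urn copies an earlier draw with probability at most $2k^2/\theta$, and this bounds $\gamma$. For (c), we also exclude a draw from the prior part and two uses of the same one of the $D$ samples. These events have probability $O(k^2/D)$. ∎

An item is *heavy* if $c_a\ge K$. An **inspection** draws $D$ samples, each consisting of the contents of $r-1$ free slots and one extra draw from $p$. For every sample it flips the set with the last slot empty, with the extra draw in it, and with each heavy item in it.

This gives estimates of $F_\emptyset$, $\bar F$ and $F_a$ for heavy $a$, and hence of $F$ and $\lambda$. We mark estimates by hats and replace a negative $\hat\lambda$ by 0. The inspection is *accurate* if all its errors are at most $\nu$. By Hoeffding's inequality it is inaccurate with probability $e^{-\Omega(M^2)}$.

#### The conservative constraint

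The baseline value and the baseline rate are
$$B=V\big(1-q^{|P|}(1-z/k)^r\big),\qquad b=\frac Vk\,q^{|P|}(1-z/k)^{r-1}.$$
While $y>0$, they satisfy
$$V-B=(k-z)b,\qquad \frac1{12k}\le b\le\frac1k.\tag{3}$$
When $y=0$ we have $B=\alpha_kV$.

The algorithm keeps a *ledger* $L$, which serves as a lower confidence bound for $F$ up to a small error. Spreading the deficit over the empty slots gives the *premium*
$$\kappa=\frac{B-L}{y+y_0}.$$
Let $o=|S^*\cap P|$. Our conservative constraint is
$$k\kappa\le\frac{o}{24k}+2\epsilon.\tag{4}$$
It says that any deficit is backed by optimal items already locked.

The algorithm cannot observe $o$. It maintains (4) by offering a discount $\ell$ on the required gain, and doubling the discount only after a long search. The rate credited to the ledger and the price demanded of an item are
$$\rho=\max\{0,b+\kappa-\ell/k\},\qquad\pi=\rho-10^4\nu.$$

> **Algorithm 1: Conservative Search with Known Baseline Reward**
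>
> Start with $P=\emptyset$, $z=h$, $c=0$, $p\sim\mu_0$, $L=B$ and $\ell=M^{-3}$.
>
> While $y>0$, inspect and then perform the first applicable operation.
>
> 1. **Refresh**, if $\hat F>L+\epsilon$. Add $\epsilon$ to $L$. Redraw $c$ and $p$ as in Lemma 2(c).
> 2. **Grow**, if $\hat\lambda+3\epsilon/m\ge\pi$. Add $rh\rho$ to $L$ and $h$ to $z$.
> 3. **Lock**, if some heavy $a$ has $\hat F_a-\hat F\ge(1-z)\pi$. Add $(1-z)\rho$ to $L$ and append one such $a$ to $P$.
> 4. **Wait.** Run one generation. After $\lceil AHk/\lceil y\rceil\rceil$ waits at the current discount, double $\ell$.
>
> Whenever $\lceil y\rceil$ changes, reset $\ell$ to $M^{-3}$ and restart the count of waits.
>
> Output the distribution of the random set.

The first three operations are called *moves*. Waits are grouped into *periods*. A period begins with the first unassigned wait and is allotted $H'$ waits, where $H'$ is the smaller of $H$ and the number left before $\ell$ doubles. It ends when these are used up or a move occurs.

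### 4.2 Unknown Baseline Reward

When $f^*$ is unknown, we first find its scale by repeated halving. We then locate it by bisection, with Algorithm 1 as the test. Flips are simulated by averaging plays. The resulting explore-then-commit method is Algorithm 2 in Appendix A.

## 5 Regret Analysis

### 5.1 Guarantee with a known baseline reward

**Theorem 1.** There is a constant $C\ge100$ with the following property. With probability at least $1/2$, Algorithm 1 stops within $Cnk\ln^2n/(\epsilon y_0^2)$ flips and outputs a distribution of value at least $\alpha_kV-C\epsilon\ln n$.

*Proof.* By Theorem 2 below, (4) always holds with probability at least $0.9$. Lemma 3 then bounds the number of operations by $O(AHk\ln^2n)$, which is less than $n$.

By Poisson tail bounds, except with probability $O(1/M)$, every generation draws at most $2N$ sets and has $|c|\le4Nk$. There are then at most $\max\{D,4Nk/K\}$ heavy items at any time. Each operation, including its inspection, uses $O(N)$ flips. Since $HN=n/\epsilon$, the flip bound follows.

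At the end, (4) gives $\kappa\le1/k$. Hence $L=\alpha_kV-\kappa y_0\ge\alpha_kV-\epsilon$. Lemma 4 completes the proof. ∎

*Remark 1.* The number of flips is linear in $1/\epsilon$ for $\epsilon\ge1/k$. By (2), error of order $1/k$ already suffices for the ratio $1-1/e$.

**Lemma 3.** Until (4) first fails, every wait has $\pi>0$ and $\ell\le2$. During this time there are at most $2M^2$ moves, $O(AHk\ln^2n)$ waits and $M^3$ periods.

*Proof.* The ledger is nonnegative and never decreases, and $\hat F\le2$. So there are at most $2/\epsilon\le M$ refreshes. There are at most $M^2$ grow moves and $k$ locks.

A wait requires $\pi>\hat\lambda\ge0$, and therefore $\ell<k(b+\kappa)\le2$. Each value $i=\lceil y\rceil$ thus sees $O(\ln n)$ discounts, each with at most $\lceil AHk/i\rceil$ waits. Summing over $i$ bounds the waits.

A period ends with a move, a doubling or $H$ waits. Since $Ak\le10^8M^2$, there are at most $M^3$ periods. ∎

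**Lemma 4.** Except with probability $O(1/M)$, if the algorithm stops within $n$ operations, then $F\ge L-O(\epsilon\ln n)$ at the end.

*Proof.* Split the run into epochs at the refreshes. Initially $F\ge L-h$. By Lemma 2(c) and Chebyshev's inequality, a refresh changes $F$ by more than $\epsilon$ with probability $O(M^{-2})$. We may therefore assume that all inspections are accurate and that every epoch starts with $F\ge L-2\epsilon$.

*Moves.* As a function of $z$, $\lambda$ is $k$-Lipschitz, and $kh\le\nu$. A grow move therefore raises $F$ by at least
$$rh(\lambda-\nu)\ge rh(\rho-O(\nu))-3\epsilon h/z.$$
A lock raises it by $F_a-F\ge(1-z)\rho-O(\nu)$. Over the grow moves, $\sum rh\le k$ and $\sum h/z=O(\ln n)$. There are at most $k$ locks. Together, these moves increase $L-F$ by $O(\epsilon\ln n)$.

*Generations.* Let $Q$ be the net decrease of $F$ during the generations of one epoch. First fix its sequence of operations in advance, including the locked items. By Lemma 1, the kernel $\mathcal K$ of each generation satisfies
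$$\int\mu_0(dp)\,\mathcal K(p,dp')\,e^{N(F(p)-F(p'))/3}=\mu_0(dp').$$
Composing these identities gives $\mathbb Ee^{NQ/3}=1$ for an initial population drawn from $\mu_0$. By Lemma 2(a), the actual initial law, given its counts, has density at most $e^{O(\theta\ln n)}$ relative to $\mu_0$. Hence
$$\Pr(Q>x)\le e^{O(\theta\ln n)-Nx/3}.$$

On the event that the algorithm follows the fixed sequence, it coincides with the fixed process driven by the same randomness. There are $e^{O(M^2\ln n)}$ sequences with at most $n$ operations and $2M^2$ moves, and at most $M+1$ epochs. Since $N\epsilon=\theta$, a union bound gives $Q=O(\epsilon\ln n)$ in every epoch. Apply the two estimates to the last epoch. ∎

The next lemma says that waiting captures optimal items at a rate proportional to the discount. Its proof is in Appendix B.

**Lemma 5.** Condition on the history at the start of a period in which (4) holds. Let $\tau$ be its number of waits. Let $I$ indicate that it is cut short by locking an item of $S^*\setminus P$. Then
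$$\mathbb EI\ge\mathbb EX-O(M^{-4}),\qquad\text{where } X=\frac{\ell\tau}{20000H}\in[0,1].$$

**Theorem 2.** With probability at least $0.9$, constraint (4) holds throughout the run.

*Proof.* Stop the run at the first violation. For $X\in[0,1]$ and $I\in\{0,1\}$,
$$e^{X/4-I}\le1+X/3-I/2.$$
By Lemma 5, the conditional expectation of the left side is at most $1+O(M^{-4})$. There are at most $M^3$ periods. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-2e^{-4}>0.9$, after every period
$$\sum X\le4\sum I+16\le4o+16.\tag{5}$$

Consider a grow move or a lock that reduces $y$ to $y'=y-d$. Here $d\le1$. The baseline rises by at most $db$. This is an equality for a lock, and follows from concavity in $z$ for a grow move. The ledger rises by at least $d(b+\kappa-\ell/k)$. Consequently
$$k\kappa'\le k\kappa+\frac{d\ell}{y'+y_0}.$$
A refresh only lowers $\kappa$.

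The moves starting from $\lceil y\rceil=i$ have total $d$ at most 2, and they have $y'\ge\max\{i-2,0\}$. Let $\ell_i$ be the largest discount that they have used so far, or 0 if there are no such moves. Since $\kappa$ starts at zero,
$$k\kappa\le\frac6{y_0}\sum_i\frac{\ell_i}i.$$

The terms with $\ell_i\le M^{-3}$ contribute at most $\epsilon$. For every other $i$, the algorithm has completed at least $AHk/i$ waits at discount $\ell_i/2$. These contribute at least $Ak\ell_i/(40000i)$ to $\sum X$. By (5) and $y_0\le\min\{1,\epsilon k\}$,
$$k\kappa\le\epsilon+\frac{240000(4o+16)}{Aky_0}\le\frac o{24k}+2\epsilon.$$
Thus no violation occurs on the event (5). ∎

### 5.2 Regret with an unknown baseline reward

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 2 satisfies
$$R^\alpha(T)=\tilde O\Big(\sqrt{(n+k^{200})kT}\Big).$$

The proof is in Appendix C. The next theorem, which uses the standard averaging argument [21], matches this bound.

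**Theorem 4.** Let $n\ge4k$. For every algorithm there is an instance with standard Gaussian noise on which
$$R^\alpha(T)\ge\tfrac1{16}\min\{T,\sqrt{nkT}\}.$$

*Proof.* Draw $a_1,\dots,a_k$ independently and uniformly from $[n]$. Set
$$f(S)=\frac\gamma k\sum_{j=1}^k\mathbf1\{a_j\in S\},\qquad\gamma=\tfrac12\min\{1,\sqrt{nk/T}\}.$$
Then $f^*=\gamma$. Let $T_j$ count the rounds whose set contains $a_j$.

If the $j$-th term is deleted from $f$, the plays are independent of $a_j$, so $T_j$ has mean at most $kT/n$. The relative entropy of that experiment with respect to the true one is at most $\frac{\gamma^2}{2k^2}\cdot\frac{kT}n$. By Pinsker's inequality,
$$\frac{\mathbb ET_j}T\le\frac kn+\sqrt{\frac{\gamma^2T}{4nk}}\le\frac12.$$
The average regret is thus at least $(\alpha-\frac12)\gamma T\ge\gamma T/8$. ∎

*Remark 2.* The regret never exceeds $T$, so for $n\ge k^{200}$ the minimax rate is $\tilde\Theta(\min\{T,\sqrt{nkT}\})$. The hard instances are additive. In this regime, general submodular functions are harder than additive ones by at most logarithmic factors.

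### 5.3 Improved bound for bounded rewards

**Theorem 5.** If all observations are known to lie in $[0,1]$, a variant of Algorithm 2 has $R^\alpha(T)=\tilde O((n+k^{200})k^2)$.

The proof is also in Appendix C. As in [1], a fixed surplus per round, here the gap in (2), means that the cost of exploration stops accumulating.

## 6 Discussion and Conclusion

We used a conservative budget to avoid estimating most marginal gains. This determines the minimax $(1-1/e)$-regret of the stochastic submodular bandit, up to logarithms, when there are many items.

The exponent 200 has not been optimized. The constants are too large for simulation, so we report no experiments. Two questions are not settled here: the exact dependence on $k$ for small $n$, and the adversarial form of the question in [10]. Our proofs need a fixed reward function.

## References

1. K. Wang, C. Zhao, S. Li, S. Shao. Conservative contextual combinatorial cascading bandit. arXiv:2104.08615.
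2. Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML 2016.
3. A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. NeurIPS 2017.
4. G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.
5. G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.
6. M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS 2008.
7. G. Nie, M. Agarwal, A. Umrawal, V. Aggarwal, C. Quinn. An explore-then-commit algorithm for submodular maximization under full-bandit feedback. UAI 2022.
8. F. Fourati, C. Quinn, M.-S. Alouini, V. Aggarwal. Combinatorial stochastic-greedy bandit. AAAI 2024.
9. A. Tajdini, L. Jain, K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. NeurIPS 2024.
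10. S. Pasteris, A. Rumi, F. Vitale, N. Cesa-Bianchi. Sum-max submodular bandits. AISTATS 2024.
11. Z. Wan, Z. Zhang. Bandit submodular maximization under matroid constraints: learning compressed exchange policy. arXiv:2608.24627.
12. V. Aggarwal. Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134.
13. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
14. I. Nikolaou, E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
15. G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.
16. A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.
17. M. Tanner, W. Wong. The calculation of posterior distributions by data augmentation. JASA, 1987.
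18. C. Jarzynski. Nonequilibrium equality for free energy differences. Phys. Rev. Lett., 1997.
19. M. Guo, G. Papanicolaou, S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. Comm. Math. Phys., 1988.
20. B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
21. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
22. K. Athreya, P. Ney. *Branching Processes*. Springer, 1972.

## Appendix A: Algorithm 2

Let $M$ be the least integer with $M\ge M_0$, $M\ge k^{5/2}$ and $M^{80}\ge n$. Pad the ground set to $\bar n=M^{80}=O(n+k^{200})$ items. Dummy items are omitted when a set is played.

At *scale* $v$ we work with $f/v$. To flip $S$, play it $\lceil8\ln(2T)/v^2\rceil$ times and let $\bar Y$ be the average observation. Report heads with probability $(1+\bar Y/v)/3$, clipped to $[0,1]$.

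For $\frac1{100k}\le\delta\le\frac1{100}$, the procedure $\mathrm{Test}(V,\delta)$ is as follows.

- Run Algorithm 1 independently $\lceil3\log_2(2T)\rceil$ times with $\epsilon=\delta/(3C\ln\bar n)$. Abandon any run that exceeds the flip bound of Theorem 1.
- Estimate the value of each output within $\delta/3$, with failure probability at most $T^{-4}$, using $O(\delta^{-2}\ln(2T))$ flips.
- Return an output whose estimate is at least $\alpha_kV-2\delta/3$. Reject if there is none.

This $\epsilon$ is admissible when $M_0$ is large, because $k/\epsilon=O(M^{4/5}\ln M)$.

> **Algorithm 2: Conservative Search with Unknown Baseline Reward**
>
> Stop whenever round $T$ is reached.
>
> 1. Set $v=1$. While $\mathrm{Test}(1/2,1/100)$ rejects, halve $v$.
> 2. Set $\delta=\frac1{100}\max\{1/k,\ \min\{1,\sqrt{\bar nk/T}/v\}\}$.
> 3. Set $V_-=1/4$ and $V_+=1$. Store the output of $\mathrm{Test}(V_-,\delta)$, or any set if it rejects.
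> 4. While $V_+-V_->\delta$, call $\mathrm{Test}(V,\delta)$ at the midpoint $V$. If it rejects, set $V_+=V$. Otherwise set $V_-=V$ and store its output.
> 5. In every remaining round, play a draw from the last stored distribution.

## Appendix B: Proof of Lemma 5

We show that optimal items have an advantage, that the population changes slowly, and that a rare item hardly affects the others. A branching argument then finishes the proof.

Throughout the period, $P$, $z$, $L$, $\ell$ and $\pi$ are fixed. Let $U=S^*\setminus P$ and $u=|U|=k-o\ge r\ge1$. Define
$$\zeta=z(\lambda+3\epsilon/m)+(1-z)\pi,\qquad e_a=F_a-F_\emptyset-\zeta.$$
Call $a\in U$ *promising* if $e_a\ge60\nu$.

**Lemma 6.** Suppose (4) holds and an accurate inspection leads to a wait. Then the sum of $e_a$ over the promising items is at least $\ell/144$. Moreover, every $a$ satisfies
$$F_a-F\ge(1-z)\pi+e_a,\qquad F_a-\bar F\ge3\epsilon/m+e_a-\nu.\tag{6}$$

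*Proof.* The first two rules did not apply, so $F\le L+\epsilon+\nu$ and $\lambda+3\epsilon/m\le\pi+\nu$. Therefore
$$\lambda+3\epsilon/m-\nu\le\zeta\le\pi+\nu.$$
This and the definition of $\zeta$ give (6).

We have $F_\emptyset=F-\zeta+(1-z)\pi+3\epsilon/r$. Averaging (1) over the random set with one slot empty gives
$$\sum_{a\in U}e_a\ge V-F_\emptyset-u\zeta\ge V-L-(u-z)\pi-5\epsilon.$$
Put $\ell'=\ell+10^4\epsilon\le3$. Since $\pi>0$, we have $\pi=b+\kappa-\ell'/k$ and $\kappa>-1/k$. By (3), $V-L=(k-z)b+\kappa(y+y_0)$. Thus
$$\sum_{a\in U}e_a\ge ob+\kappa(y+y_0-u+z)+\frac{(u-z)\ell'}k-5\epsilon.$$

If $\kappa\ge0$, the second term is at least $-k\kappa$. If $\kappa<0$, it is at least $\kappa y_0\ge-\epsilon$, because $y\le u-z$. In both cases (3) and (4) give
$$\sum_{a\in U}e_a\ge\frac o{24k}+\frac{(k-1-o)\ell'}k-7\epsilon\ge\frac{\ell'}{144}-7\epsilon\ge\frac\ell{144}+60\epsilon.$$
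The items that are not promising contribute at most $60k\nu=60\epsilon$. ∎

**Lemma 7.** Fix $P$ and $z$, and let $p_1,p_2,\dots$ be successive generations from any $p_0$. For every statistic $\psi$,
$$\sum_{t=1}^H\Pr\Big(\max_{j\le W}|\psi(p_{t+j})-\psi(p_t)|>\nu\Big)=O(HM^{-7}).$$

*Proof.* Let $J_t$ be the relative entropy of the law of $p_t$ with respect to $\mu$. Convexity and Lemma 2(a) give
$$J_1\le\mathbb E\Big[(|c|+\theta)\ln\frac{|c|+1}\beta\Big]+\frac N3=O(Nk\ln n)\le M^{32}.$$

Let $Y$ be the data of Lemma 1 drawn from $p_t$. Let $\Delta_t$ be the expected relative entropy of the law of $p_t$ given $Y$ with respect to $\mathrm{Dir}(\beta\mathbf1+c)$. Lemma 1, the chain rule and data processing give $J_t\ge J_{t+1}+\Delta_t$. Hence $\sum_t\Delta_t\le M^{32}$.

By Pinsker's inequality, $(p_t,p_{t+1})$ is within total variation $\sqrt{\Delta_t}$ of a pair of conditionally independent draws from this Dirichlet law. Lemma 2(b) yields
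$$\Pr\big(|\psi(p_{t+1})-\psi(p_t)|>\nu/W\big)\le\sqrt{\Delta_t}+O\Big(\frac{k^2W^2}{\theta\nu^2}\Big)\le\sqrt{\Delta_t}+O(M^{-22}).$$
By Cauchy–Schwarz, the sum over $t\le2H$ is $O(HM^{-9})$. Each deviating window contains such a jump, and each jump lies in at most $W$ windows. ∎

For a fixed item $a$, let $\tilde p$ denote $p$ conditioned on avoiding $a$.

**Lemma 8.** The counts $c_{-a}$ of the other items, generated from $p$ and from $\tilde p$, have laws within total variation $6k\sqrt{Nm}\,p_a$.

*Proof.* We may assume $p_a\le1/2$. Draw every filled slot and every single from $\tilde p$, and mark it with probability $p_a$. Replacing the marked draws by $a$ produces the experiment under $p$. Leaving them unchanged produces the experiment under $\tilde p$. Sets and singles without marks are common to both.

The unmarked singles form a vector $Z$ of independent Poisson variables with means $\Lambda\tilde p_x$, where $\Lambda\ge Nm/2$. Let $\mathbf 1_x$ be the unit vector of item $x$. For functions $g$ and $\Phi$ with values in $[0,1]$ and an independent $x\sim\tilde p$,
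$$\mathbb E[g(x)\Phi(Z+\mathbf 1_x)]=\mathbb E\Big[\Phi(Z)\,\Lambda^{-1}\sum_{x'}g(x')Z_{x'}\Big].$$
The normalized sum has mean $\mathbb Eg$ and variance at most $1/\Lambda$. So this quantity is within $\Lambda^{-1/2}$ of $\mathbb Eg\cdot\mathbb E\Phi(Z)$.

Condition on the pattern of marks and empty slots. In either experiment, a marked set or single offers at most $k$ independent draws from $\tilde p$. They are added to the counts with a probability that depends on those draws. Apply the preceding estimate to one draw at a time. Deleting this contribution changes the law of $c_{-a}$ by at most $k\Lambda^{-1/2}$.

The expected number of marked sets and singles is at most $2Nmp_a$. Deleting all of them in both experiments costs at most $4Nmp_a\,k\sqrt{2/(Nm)}$. ∎

**Proof of Lemma 5.** Number the generations of the period from 1. Extend the generations and inspections indefinitely with the parameters frozen, ignoring any moves that they trigger.

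Write $w_a$ as a $\mathrm{Gamma}(\beta,1)$ variable plus $c_a$ standard exponentials. A generation *seeds* $a$ if the first summand is at least 1. This event is independent of the past. By Markov's inequality and $\Gamma(1+\beta)\le1$, its probability $\sigma$ satisfies
$$\frac1H\ge\sigma\ge\beta\int_1^\infty\frac{e^{-x}}x\,dx\ge\frac1{5H}.$$

Fix $a\in U$ and $1\le t<H'-W$. Let $G_{a,t}$ be the event that $t<\tau$, inspection $t$ is accurate, and $a$ is promising at $p_t$. On this event $a$ is not heavy, since otherwise (6) would trigger a lock.

Given the history through inspection $t$, let $\phi_{a,t}$ be the probability that one of the following happens in the next $W$ generations:

- an inspection triggers a move;
- one of $F$, $\bar F$, $F_a$ departs by more than $\nu$ from its value at $p_t$.

We compare three continuations over these generations. The *plain* one is the actual chain. The *seeded* one is conditioned on generation $t+1$ seeding $a$. The *reduced* one starts at $\tilde p_t$ and always sets $w_a=0$. We follow the first two only up to and including the first generation in which $a$ is heavy. Call a conditional probability *negligible* if its product with $\mathbf1_{G_{a,t}}$ has expectation $O(M^{-5})$.

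*Step 1: the item stays rare.* Seeded or not, we have $\mathbb E[w_a\mid c]\le c_a+2$, and hence $\mathbb E[p_a\mid c]\le2(c_a+2)/\theta$. The next count has conditional mean at most $2Nkp_a\le2M\theta p_a$. Every generation that we follow is preceded by one with $c_a<K$. So, at time $t$ and in each of these generations, $p_a$ has expectation $O(MK/\theta)=O(M^{-24})$ on $G_{a,t}$.

Without seeding, $|w|$ has conditional mean $\frac{Nm}3(4+\bar F+3\epsilon/m)$ and variance $O(Nk^2)$. Here $\bar F$ is evaluated at the preceding population. Seeding changes both by $O(1)$. By the inequalities of Markov and Chebyshev, outside an event of negligible probability, every followed generation has
$$3kp_a\le\nu,\qquad|w|\le\frac{Nm}3\big(4+\bar F+3\epsilon/m+\nu\big).\tag{7}$$
Inaccurate inspections, and seedings of $a$ in generations $t+2,\dots,t+W$, also have negligible probability.

*Step 2: seeding does not disturb the others.* The *trace* of a continuation records, for each generation, the distribution $\tilde p$ and whether the condition for any move other than locking $a$ holds.

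Given $c_{-a}$, the law of $\tilde p$ and the other heavy items are the same in all three continuations. An inspection under $p$ can be coupled with one under $\tilde p$ unless one of its at most $Dk$ draws is $a$. By Lemma 8 and Step 1, the plain trace and the seeded trace can therefore each be coupled with the reduced trace. The expected failure probability is
$$O\big(W(k\sqrt{Nk}+Dk)M^{-24}\big)=O(M^{-5}).$$

Call a trace *bad* if it records such a move, or if one of $F$, $\bar F$, $F_a$ at $\tilde p$ differs by more than $2\nu$ from its value at $p_t$. Suppose the plain chain avoids the event defining $\phi_{a,t}$ and the negligible events. Then $a$ never becomes heavy, because (6) would trigger a move. The plain trace thus covers the whole window, and by (7) and the Lipschitz property it is not bad.

It follows that the reduced trace is bad with probability at most $\phi_{a,t}$ plus a negligible term. The same bound then holds for the seeded trace.

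*Step 3: the seed multiplies.* Given $w$, the next count $c_a$ dominates a Poisson variable of mean
$$w_a\cdot\frac{Nm}{3|w|}\big(4+F_a(p)-3kp_a\big).$$
To see this, count the singles and the sets containing $a$ that give heads, classifying each set by the first slot that holds $a$.

While the seeded trace is not bad and (7) holds, the three statistics stay within $3\nu$ of their values at $p_t$. By (6), the factor multiplying $w_a$ is then at least
$$\frac{4+F_a-4\nu}{4+F_a-e_a+5\nu}\ge1+\frac{e_a-9\nu}5\ge1+s,\qquad s=\frac{e_a}6\in[10\nu,1/6],$$
where $F_a$ and $e_a$ are evaluated at $p_t$.

Recall that $w_a\ge1$ at the seeding, and that $w_a$ always contains $c_a$ independent exponentials. From generation $t+2$, the counts therefore dominate a Galton–Watson process for as long as these conditions hold. It starts from $\mathrm{Poisson}(1)$ individuals and has geometric offspring on $\{0,1,\dots\}$ with mean $1+s$. Continue it with fresh randomness once the conditions fail or $a$ becomes heavy.

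We use the following facts about this offspring law [22, Section I.4]. A line started by one individual survives with probability $s/(1+s)$. Its size after $j$ generations, given that it is positive, is geometric on $\{1,2,\dots\}$ with mean at least $(1+s)^j$.

Since $(1+s)^{W-2}\ge2K$, the process reaches $K$ by generation $t+W$ with probability at least
$$(1-e^{-1})\cdot\frac s{1+s}\cdot\frac12\ge\frac{e_a}{24}.$$
Outside the bad and negligible events, $a$ then becomes heavy, no other move is triggered first or simultaneously, and (6) triggers its lock.

*Step 4: summation.* Let $E_{a,t}$ be the event that $G_{a,t}$ holds, the period ends by locking $a$ no later than generation $t+W$, and the last seeding of $a$ before that lock is in generation $t+1$. These events are disjoint over $(a,t)$, and each implies $I=1$. Steps 1–3 give
$$\mathbb EI\ge\sigma\sum_{a,t}\Big(\mathbb E\big[\mathbf1_{G_{a,t}}(e_a/24-\phi_{a,t})\big]-O(M^{-5})\Big).$$

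By Lemma 6, $\sum_a\mathbf1_{G_{a,t}}e_a\ge\ell/144$ whenever $t<\tau$ and inspection $t$ is accurate. At least $\tau-W-1$ of the admissible times satisfy $t<\tau$.

At most $W$ times before $\tau$ are followed by a move within $W$ generations. With Lemma 7, this gives
$$\sum_t\mathbb E[\mathbf1_{G_{a,t}}\phi_{a,t}]\le W+O(HM^{-7})$$
for each $a$. Finally, $|U|\le M$ and $1/(5H)\le\sigma\le1/H$. Hence
$$\mathbb EI\ge\frac{\ell\,\mathbb E\tau}{17280H}-O(M^{-4}).\qquad∎$$

## Appendix C: Proofs of Theorems 3 and 5

**Proof of Theorem 3.** Suppose $f^*\le v$. Clipping affects a flip only when $|\bar Y-f(S)|>v$. By Assumption 2,
$$\Pr(|\bar Y-f(S)|>xv)\le2(2T)^{-4x^2}.$$
Integrating over $x\ge1$ shows that the conditional heads probability is within $T^{-3}$ of $(1+f(S)/v)/3$. All flips can therefore be coupled with exact ones, except with probability $T^{-2}$.

By Theorem 1 and a union bound, except with probability $O(1/T)$, every completed test at a scale $v\ge f^*$ has two properties:

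- it does not reject if $V\le f^*/v$;
- any distribution that it returns has value at least $\alpha_kV-\delta$ under $f/v$.

The exceptional event contributes $O(1)$ regret, so we assume these properties.

The scale is halved only when $f^*<v/2$, so $v\ge f^*$ throughout. When the halving stops, $f^*/v\ge\alpha_k/2-1/100\ge1/4$. The bisection maintains $V_+\ge f^*/v$, and the stored distribution has normalized value at least $\alpha_kV_--\delta$. The final distribution thus has value at least $\alpha_kf^*-2\delta v$.

By (2), each round spent playing it has regret at most
$$v\Big(2\delta-\frac1{8ek}\Big).\tag{8}$$
This is negative if $\delta=1/(100k)$, and is at most $\sqrt{\bar nk/T}$ otherwise.

It remains to bound the exploration. If $f^*\le\sqrt{\bar nk/T}$, the whole regret is at most $\sqrt{\bar nkT}$. Otherwise every scale satisfies $v\ge\sqrt{\bar nk/T}$.

In each test $y_0=\Omega(1/\ln\bar n)$, so a test with accuracy $\delta$ uses $\tilde O(\bar nk/\delta)$ flips. A flip takes $\tilde O(v^{-2})$ rounds, each with regret at most $v$. A test therefore costs $\tilde O(\bar nk/(\delta v))$.

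The halving costs form a geometric sum of size $\tilde O(\sqrt{\bar nkT})$. The bisection makes $O(\ln k)$ tests with $\delta v\ge\frac1{100}\sqrt{\bar nk/T}$, so it also costs $\tilde O(\sqrt{\bar nkT})$. ∎

**Proof of Theorem 5.** Use $\lceil12\ln(2T)/v\rceil$ plays per flip, and set $\delta=1/(100k)$ in step 2 of Algorithm 2. Clipping now acts only if $\bar Y>2v$. When $f^*\le v$, this has probability at most $T^{-4}$ by the Chernoff bound. Any flip completed within the horizon has $v\ge1/T$, so its bias is again at most $T^{-3}$. The correctness argument above is unchanged.

Each flip now costs $O(\ln(2T))$ regret. There are $O(\ln(2T))$ scales and $O(\ln k)$ bisection tests, so exploration costs $\tilde O(\bar nk^2)$. By (8), the remaining rounds add no regret. ∎
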